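# Classifying Containment of Conjunctive Regular Path Queries over Quotient-Closed Classes of Bounded State Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment of conjunctive regular path queries (CRPQs) is ExpSpace-complete, and it is known to become easier in a handful of fragments that restrict the languages in the atoms. We classify all fragments whose atoms are single labels or languages from a class that is closed under quotients and has bounded state complexity. Containment within such a fragment is complete for NP, $\Pi_2^p$, coNExpTime or ExpSpace, and conditions on at most three words tell which. The coNExpTime case already arises for queries with atoms $a$ and $(a+b)^*$. If the right-hand atoms may also use union and concatenation, the classification extends to every pair of such classes, with PSpace as the only further case.

## 1 Introduction

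Conjunctive regular path queries (CRPQs) form the navigational core of query languages for graph databases and knowledge bases. Many reasoning tasks for them, from removing a redundant atom to validating a rewriting, come down to containment: is every answer to $Q_1$ always an answer to $Q_2$? This problem is ExpSpace-complete (Florescu et al. 1998; Calvanese et al. 2000).

Queries in practice draw on a small stock of regular expressions. Figueira, Godbole, Krishna, Martens, Niewerth and Trautner (2020) therefore asked which restrictions on the expressions make containment easier. They analysed six fragments built from labels $a$, label sets $A$, and their closures $a^*$ and $A^*$. Containment within each of them turned out to be complete for NP, $\Pi_2^p$ or ExpSpace, with a jump from $\Pi_2^p$ to ExpSpace when $A^*$ is admitted.

This leaves the general question open. Which property of the available languages causes the jump, and does anything lie in between?

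**Contribution.** We answer both questions for classes of languages that are closed under quotients and have bounded state complexity. Single labels are always allowed in addition. The six fragments above are of this kind, and so is the quotient closure of any finite set of regular languages. For such classes we show the following.

1. Containment within a fragment is complete for NP, $\Pi_2^p$, coNExpTime or ExpSpace. The criterion is explicit, and it is decidable for finite classes.
2. Disjunction under a Kleene star accounts only for coNExpTime-hardness. The ExpSpace case requires in addition a *barrier*: two languages iterate the same two non-commuting words, and a third word can be mixed into the iteration in one language but not in the other. Without a barrier, non-containment has a counterexample of singly exponential size. This is our main technical result.
3. If the right-hand query may use union and concatenation inside atoms, the two sides can use different classes. There are then five cases, the fifth being PSpace. As a consequence we classify, with no closure assumption, all fragments defined by a finite list of permitted starred subexpressions.

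**Organization.** Section 2 fixes notation and Section 3 states the results. Sections 4–6 prove them. Section 7 discusses related work, and Section 8 lists what remains open.

## 2 Preliminaries

Let $\Sigma$ be an infinite set of labels. A **knowledge base** is a finite directed graph with edges labelled from $\Sigma$. A **CRPQ** is a conjunction of atoms $x\xrightarrow{L}y$ together with a tuple of distinguished variables. Each $L$ is a regular language, given by a regular expression or an NFA without $\varepsilon$-transitions. We may assume that these languages are nonempty. An **embedding** maps variables to nodes so that, for each atom, a path with label in $L$ leads from the image of $x$ to the image of $y$. The answers to a query are the images of its distinguished tuple. We write $Q_1\subseteq Q_2$ if, on every knowledge base, all answers to $Q_1$ are answers to $Q_2$.

A **canonical model** of $Q_1$ is obtained by choosing a word for each atom and replacing the atom by a fresh path with that label. If the word is empty, the two ends are identified. The nodes that come from variables are the **main nodes**. Embeddings of $Q_2$ into a canonical model are always required to send the distinguished tuple of $Q_2$ to that of $Q_1$. A **counterexample** is a canonical model without such an embedding. We have $Q_1\not\subseteq Q_2$ exactly when a counterexample exists (Calvanese et al. 2000).

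For a class $\mathcal L$ of regular languages, $\mathrm{CRPQ}(\mathcal L)$ consists of the queries whose atoms carry single labels or members of $\mathcal L$. Concatenations of these are abbreviations, since they can be removed with extra variables. In $\mathrm{CRPQ}^+(\mathcal L)$, atoms carry expressions built from labels, $\varepsilon$ and members of $\mathcal L$ by concatenation *and union*. Inputs are promised to belong to the fragments under discussion.

The **quotients** of $L$ are the languages $\alpha^{-1}L\beta^{-1}=\{w:\alpha w\beta\in L\}$. A class is **quotient-closed** if it contains all quotients of its members, except possibly $\emptyset$ and $\{\varepsilon\}$. It has **bounded state complexity** if, for some constant $c$, each member has an NFA with at most $c$ states. The alphabets need not be bounded.

For a language $S$, write $y\preceq_S y'$ if $\alpha y\beta\in S$ implies $\alpha y'\beta\in S$ for all $\alpha,\beta$. The associated equivalence $\equiv_S$ is the syntactic congruence, and $M_S$ is the syntactic monoid. Recall that two words commute if and only if they are powers of a common word.

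## 3 Main Results

Let $\mathcal L$ and $\mathcal R$ be the classes available to the left and the right query. Each of the following conditions implies the previous one.

- **(C1)** Some $K\in\mathcal L$ contains two different words.
- **(C2)** There are $K\in\mathcal L$ and non-commuting words $u,v$ with $\{u,v\}^*\subseteq K$.
- **(C3)** There are $K\in\mathcal L$, $R\in\mathcal R$ and non-commuting words $u,v$ with $\{u,v\}^*\subseteq K\cap R$.
- **(C4)** There are $K\in\mathcal L$, $R\in\mathcal R$, non-commuting words $u,v$ and a word $z$, the *barrier*, with
$$\{u,v,z\}^*\subseteq K,\qquad \{u,v\}^*\subseteq R,\qquad R\cap\{u,v,z\}^*z\{u,v,z\}^*=\emptyset .$$

The **level** of $(\mathcal L,\mathcal R)$ is the largest $i$ for which (C$i$) holds, and $0$ if none holds. For quotient-closed $\mathcal L$, condition (C2) fails exactly when all its languages are *sparse*, that is, have polynomially many words of each length (Szilard et al. 1992).

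**Theorem 3.1.** *Let $\mathcal L$ and $\mathcal R$ be quotient-closed. If their level is 2 or 3, assume also that $\mathcal R$ has bounded state complexity. Then containment of $\mathrm{CRPQ}(\mathcal L)$ in $\mathrm{CRPQ}^+(\mathcal R)$ is complete for the following class.*

| Level | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Complexity | NP | $\Pi_2^p$ | PSpace | coNExpTime | ExpSpace |

**Theorem 3.2.** *Under the same assumptions, containment of $\mathrm{CRPQ}(\mathcal L)$ in $\mathrm{CRPQ}(\mathcal R)$ is complete for the same class at levels 0, 1 and 3. This also holds at level 4 if every language of $\mathcal L$ is included in some language of $\mathcal R$.*

The ExpSpace upper bound is the general one for CRPQs. The remaining bounds are Theorems 4.3, 4.5, 5.4, 5.5, 6.3 and 6.4. Remark 6.5 shows that the assumption on state complexity is needed at level 3.

**Corollary 3.3.** *Let $\mathcal L$ be quotient-closed and of bounded state complexity. Put $\mathcal F=\mathrm{CRPQ}(\mathcal L)$ and $\mathcal F^+=\mathrm{CRPQ}^+(\mathcal L)$. Exactly one row below applies, and all entries are completeness results.*

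| Level of $(\mathcal L,\mathcal L)$ | Typical atoms | $\mathcal F\subseteq\mathcal F$ | $\mathcal F\subseteq\mathrm{CRPQ}$ | $\mathrm{CRPQ}\subseteq\mathcal F^+$ |
|---|---|---|---|---|
| 0 | $a$ | NP | NP | PSpace |
| 1 | $a+b$, $a^*$ | $\Pi_2^p$ | $\Pi_2^p$ | PSpace |
| 3 | $(a+b)^*$ | coNExpTime | ExpSpace | ExpSpace |
| 4 | $(a+b)^*$ with $(a+b+c)^*$ | ExpSpace | ExpSpace | ExpSpace |

*Proof.* If $\mathcal R=\mathcal L$, then (C2) implies (C3), and Theorem 3.2 gives the column $\mathcal F\subseteq\mathcal F$.

If $\mathcal R$ consists of all regular languages, then (C2) implies (C4): take the words $uvuv$ and $uvvu$, the barrier $vuvu$, and $R=\{uvuv,uvvu\}^*$. Theorem 3.2 gives the next column.

If the left class consists of all regular languages, then (C2) holds, and (C3) implies (C4) with a fresh label as barrier. Theorem 3.1 gives the last column. ∎

For stars of label sets, the criterion is particularly simple.

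**Corollary 3.4.** *Let $\mathcal A$ be a nonempty family of nonempty finite label sets. Consider the CRPQs with atoms $a$ for $a\in\Sigma$ and $A^*$ for $A\in\mathcal A$. Containment in this fragment is*

- *ExpSpace-complete if two different members of $\mathcal A$ share at least two labels;*
- *coNExpTime-complete if this is not so, but some member has at least two labels;*
- *$\Pi_2^p$-complete otherwise.*

*Adding atoms $a_1+\dots+a_k$ does not change the complexity.*

*Proof.* Two non-commuting words use at least two labels. So $K=A^*$ and $R=B^*$ satisfy (C3) exactly if $|A\cap B|\ge2$. They satisfy (C4) exactly if, moreover, $A\not\subseteq B$. ∎

Thus stars over at most one, two and three labels give $\Pi_2^p$, coNExpTime and ExpSpace, respectively. Pairwise disjoint label sets of any size stay in coNExpTime.

**Corollary 3.5.** *Fix finite sets $\mathcal E_1,\mathcal E_2$ of regular expressions of the form $e^*$. Let $\mathcal F_i$ consist of the CRPQs written with regular expressions whose starred subexpressions all belong to $\mathcal E_i$. Containment of $\mathcal F_1$ in $\mathcal F_2$ is complete for $\Pi_2^p$, PSpace, coNExpTime or ExpSpace.*

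*Proof.* Discard the members of $\mathcal E_i$ that have a starred subexpression outside $\mathcal E_i$, since they cannot be used. Left and right derivatives create no new starred subexpressions. Hence the class $\mathcal L$ of languages available in $\mathcal F_1$ is quotient-closed. It satisfies (C1).

Let $\mathcal R$ be the finite set of quotients of members of $\mathcal E_2$. For the same reason, each of them has an expression permitted in $\mathcal F_2$. So $\mathcal F_2$ and $\mathrm{CRPQ}^+(\mathcal R)$ translate into each other. Now apply Theorem 3.1, whose lower bounds use only labels and finitely many fixed languages. ∎

**Proposition 3.6.** *The level of two finite classes, given by automata, is computable.*

*Proof.* Condition (C1) is clearly decidable. For the others, fix $K$ and $R$, and a morphism $h$ into a finite monoid that recognizes both. Apart from non-commutation, the conditions depend only on $h(u),h(v),h(z)$. Two regular sets $h^{-1}(s)$ and $h^{-1}(t)$ supply a non-commuting pair exactly if both contain nonempty words and their union is not included in $p^*$, where $p$ is the primitive root of any one of these nonempty words. This is decidable. ∎

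## 4 Sparse Languages on the Left

We begin with two lemmas that hold for all $Q_1\in\mathrm{CRPQ}(\mathcal L)$ and $Q_2\in\mathrm{CRPQ}^+(\mathcal R)$.

Let $\mathcal S$ be the set of languages from which the expressions of $Q_2$ are built. Each is a single label, $\{\varepsilon\}$, or a member of $\mathcal R$. Resolving the unions and splitting the concatenations turns $Q_2$ into a union of CRPQs with atoms from $\mathcal S$, its **branches**. Let $n\geq1$, linear in the input size, bound

- the numbers of labels, variables and atoms in $Q_1$ and in each branch, and
- the total number of states in the NFAs for $Q_1$ and for $\mathcal S$.

Put $D=2^{n^2}$. A counterexample is **minimal** if the total length of its chosen words is least possible.

**Lemma 4.1.** *Let $w$ be the word chosen for an atom with language $L$ in a minimal counterexample. There is no shorter word $\alpha Y_0\cdots Y_n\gamma\in L$, with all $Y_i$ nonempty, that has the following property: for each $i$, the word $w$ results from replacing $Y_i$ by a word $Y_i'$ such that $Y_i\preceq_S Y_i'$ for all $S\in\mathcal S$.*

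*Proof.* Suppose there is such a word, and choose it instead of $w$. By minimality, some branch embeds into the resulting model. It has at most $n$ variables, so for some $i$ no variable is mapped to an interior node of the segment $Y_i$. Interior nodes have one incoming and one outgoing edge. A path witnessing an atom therefore traverses the whole segment whenever it enters it.

Replace the segment by $Y_i'$. This restores the original model. Applying $Y_i\preceq_S Y_i'$ once per traversal shows that all atoms remain satisfied, a contradiction. ∎

**Lemma 4.2.** *No word chosen in a minimal counterexample has a factor $p^{(2n+1)D}$ with $p\neq\varepsilon$.*

*Proof.* Words induce at most $D$ different transition relations on the NFAs for $\mathcal S$. Hence there is $\lambda\in\{1,\dots,D\}$ with $p^D\equiv_S p^{D+\lambda}$ for all $S\in\mathcal S$.

Suppose the factor occurs, and fix an accepting run. Two of the states reached after the prefixes $p^0,p^\lambda,\dots,p^{n\lambda}$ of the factor coincide. So we can delete $p^{j\lambda}$ for some $1\le j\le n$ and stay in the language. At least $(n+1)D$ copies of $p$ remain. Taking $Y_i=p^D$ and $Y_i'=p^{D+j\lambda}$ contradicts Lemma 4.1. ∎

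Let $q$ be a state on an accepting run of an NFA of $Q_1$. A **loop at $q$** is a nonempty word that labels a path from $q$ to $q$. Taking the quotient by the words read before and after $q$ on that run shows the following, for quotient-closed $\mathcal L$.

> $(*)$ If $q$ has a loop, then some $K\in\mathcal L$ contains all products of loops at $q$, including the empty product.

**Theorem 4.3.** *Let $\mathcal L$ be quotient-closed. Containment of $\mathrm{CRPQ}(\mathcal L)$ in $\mathrm{CRPQ}^+(\mathcal R)$ is in NP at level 0 and in $\Pi_2^p$ at level 1.*

*Proof.* At level 0 there is a single canonical model, of polynomial size, and we guess an embedding into it.

At level 1, $(*)$ implies that the loops at a state commute. They are therefore powers of one word of length at most $n$. Decompose an accepting run by repeatedly jumping to the last visit of the current state. This writes each chosen word as
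$$p_1^{i_1}a_1p_2^{i_2}\cdots a_{k-1}p_k^{i_k}$$
with labels $a_j$ and with $k,|p_j|\le n$. By Lemma 4.2, the exponents in a minimal counterexample have polynomially many bits.

We universally choose such descriptions, and check membership in the atom languages by repeated squaring of transition matrices. We then guess a branch of $Q_2$ and the positions of its variables. Cutting the paths at these positions gives a graph of polynomial size whose edges carry compressed words. Their transition matrices are again computed by squaring, and each atom becomes a reachability test. ∎

For the lower bounds we use two standard devices.

**Boolean formulas.** Suppose that a left query has variables $t_0,t_1$ that are distinct in all canonical models. Take fresh labels $g_1,g_2,g_3,\mathit{ok}$. For each $(b,c)\in\{0,1\}^2$, add a new variable with edges labelled $g_1,g_2,g_3$ to $t_b,t_c,t_{\mathrm{nand}(b,c)}$. Add one more variable with an $\mathit{ok}$-edge to $t_1$. We call these the **gate atoms**.

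A Boolean formula $\theta(\bar p)$, written with nand gates, now translates into a connected conjunctive query $[\theta]$. It has one variable per gate and per wire, and an $\mathit{ok}$-edge into the output wire. A mapping of $\bar p$ extends to an embedding of $[\theta]$ exactly if it takes values in $\{t_0,t_1\}$ and satisfies $\theta$.

**Tests.** Let $Q$ be a CRPQ without distinguished variables. A **test** for $Q$ is a connected CRPQ $P$ with a designated root variable, together with a variable $r$ of $Q$. It **succeeds** in a canonical model of $Q$ if $P$ embeds with its root at $r$.

**Lemma 4.4.** *Let $(P_1,r_1),\dots,(P_k,r_k)$ be tests for $Q$, and let $\theta(p_1,\dots,p_k,\bar z)$ be a Boolean formula that is monotone in $\bar p$. One can compute in polynomial time queries $Q_1,Q_2$ such that $Q_1\subseteq Q_2$ exactly if $\theta(\bar b,\bar z)$ is satisfiable for every canonical model of $Q$, where $\bar b$ lists the outcomes of the tests in that model. Besides single labels, $Q_1$ uses only the languages of $Q$, and $Q_2$ only those of the $P_i$.*

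*Proof.* To obtain $Q_1$, extend $Q$ by

- new variables $t_0,t_1$ with gate atoms over fresh labels;
- a variable $\top$ with a self-loop for each label that occurs in the $P_i$;
- atoms $t_1\xrightarrow{\#_i}r_i$ and $t_0\xrightarrow{\#_i}\top$, with fresh labels $\#_i$.

The query $Q_2$ consists of $[\theta]$, disjoint copies of the $P_i$, and a $\#_i$-edge from $p_i$ to the root of $P_i$.

We can always map $p_i$ to $t_0$, by sending all of $P_i$ to $\top$. Since $P_i$ is connected and uses no fresh label, we can map $p_i$ to $t_1$ exactly if the $i$-th test succeeds. The claim follows by monotonicity. ∎

**Theorem 4.5.** *Containment of $\mathrm{CRPQ}(\mathcal L)$ in conjunctive queries is NP-hard, and it is $\Pi_2^p$-hard if (C1) holds.*

*Proof.* NP-hardness is due to Chandra and Merlin (1977). Now let $K\in\mathcal L$, with alphabet $\Sigma_K$, contain a word $u$ and some other word. Consider a formula $\forall x_1\dots x_k\,\exists\bar z\,\varphi$ with $\varphi$ in negation normal form. With a fresh label $\triangleleft$, put
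$$Q=\bigwedge_i r_i\xrightarrow{K\triangleleft}s_i .$$
We use two kinds of path tests at $r_i$.

- The $i$-th chosen word is $u$ exactly if the test $u\triangleleft$ succeeds.
- It differs from $u$ exactly if some test $pc$ succeeds, where $p$ is a prefix of $u$, $c\in\Sigma_K\cup\{\triangleleft\}$, and $pc$ is not a prefix of $u\triangleleft$.

Replace the literal $x_i$ in $\varphi$ by the first test, and $\neg x_i$ by the disjunction of the others. The result is monotone in the tests, so Lemma 4.4 applies. ∎

## 5 Transitive Closures Without Barriers

In this section both classes are quotient-closed and $\mathcal R$ has bounded state complexity. So there is a constant $m$ with $|M_S|\le m$ for all $S\in\mathcal S$. The automata on the left are not restricted in size. We need one Ramsey-type result.

**Theorem 5.1** (Jecker 2021, Theorem 1). *Let $M$ be a finite monoid in which every strictly increasing chain of principal ideals $MsM$ has at most $t$ members. Every sequence of $(k|M|^4)^t$ elements of $M$ contains $k$ consecutive nonempty blocks whose products are the same idempotent.*

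Jecker's exponent is the regular $\mathcal D$-length of $M$, which is at most $t$. Principal ideals of a direct product are formed componentwise. Hence we may take $t=rm$ for a product of $r$ monoids of size at most $m$.

Call a word **periodic** if it is a prefix of a power of a word of length at most $nm$. Factors of periodic words are periodic. We split each chosen word into **pieces** by repeatedly removing its shortest non-periodic prefix, until a periodic remainder is left.

A piece is a periodic word followed by one label. In a minimal counterexample, Lemma 4.2 bounds the lengths of the pieces and of the remainder by $nm(2n+1)D$. Each of them then has a description of polynomial size, consisting of a period, the length in binary, and the last label.

Fix an accepting run on each chosen word. For $S\in\mathcal S$, an **$S$-hinge** is a factor $y$ that consists of one or more whole pieces, is read as a loop by the run, and satisfies $y\equiv_S yy$. Put $B=(nm^4)^m$, which is polynomial in $n$.

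**Lemma 5.2.** *Any $B$ consecutive pieces contain an $S$-hinge, for every $S\in\mathcal S$.*

*Proof.* Apply Theorem 5.1 to the images of the pieces in $M_S$. We obtain $n$ consecutive blocks with the same idempotent image. The run is in the same state at two of their $n+1$ boundaries, and the factor between these is an $S$-hinge. ∎

The next lemma connects the conditions of Section 3 with counterexamples.

**Lemma 5.3.** *Let $y$ be an $S$-hinge that is read as a loop at $q$.*

*(a) If (C3) fails, then $y$ is not a factor of any word of $S$.*

*(b) Suppose that (C4) fails. Let $f=yxy$, where $x$ is empty or a loop at $q$. If $f\equiv_S ff$, then $y\preceq_S f$.*

*Proof.* Let $y'$ be a shortest loop at $q$ with $y'\equiv_S y$. The product of the NFA with $M_S$ has at most $nm$ states, so $|y'|\le nm$. Since $y$ contains a piece, it is not periodic. Therefore $y$ and $y'$ do not commute. Let $K\in\mathcal L$ be given by $(*)$.

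Suppose $\alpha y\beta\in S$. As $y\equiv_S yy$, the language $S$ is infinite and so belongs to $\mathcal R$. Its quotient $R=(\alpha y)^{-1}S\beta^{-1}$ contains $\{y,y'\}^*$, and so does $K$. Thus (C3) holds, which proves (a).

For (b), suppose also that $\alpha f\beta\notin S$. The word $f$ is a loop at $q$, so $\{y,y',f\}^*\subseteq K$. We have $yf\equiv_S fy\equiv_S ff\equiv_S f$. Hence every product $g$ of $y,y',f$ that uses $f$ satisfies $yg\equiv_S f$, and therefore $g\notin R$. So (C4) holds with barrier $f$, a contradiction. ∎

**Theorem 5.4.** *Under the assumptions of this section, if (C3) fails, then containment of $\mathrm{CRPQ}(\mathcal L)$ in $\mathrm{CRPQ}^+(\mathcal R)$ is in PSpace.*

*Proof.* A canonical model is a counterexample exactly if some connected component $P$ of $Q_2$ does not embed. We first show that embeddings of $P$ are local. In this proof, the remainder of a word counts as an additional last piece.

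Take an embedding of a branch of $P$, with its at most $n$ witnessing paths, and consider the path $\pi$ of an atom of $Q_1$. The edges of $\pi$ used by one witnessing path are covered by at most two segments, each labelled by a factor of the witnessing word. By Lemmas 5.2 and 5.3(a), such a segment meets at most $B+1$ pieces. Altogether the embedding uses edges from at most $T=2n(B+1)$ pieces of $\pi$.

The union of the witnessing paths is connected. If it contains a main node, its edges on each $\pi$ form a prefix and a suffix. It then lies in the subgraph $G_0$ formed by the main nodes and the first and last $T$ pieces of every path. Otherwise, $P$ has no distinguished variable, and the union lies within at most $T$ consecutive pieces of one path.

To decide non-containment, we guess $P$. We then guess the words piece by piece, within the length bound above, and guess and check their runs label by label. We store the first $T$ and the latest $T$ pieces of each word. If $P$ has no distinguished variable, we check after each step that it does not embed into the latest $T$ pieces. At the end we check that it does not embed into $G_0$.

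These graphs have descriptions and node names of polynomial size, so all checks take polynomial space. Savitch's theorem completes the proof. ∎

At level 3 embeddings are no longer local. A single atom of $Q_2$ may cross any part of the model, and may do so several times. We cut between two equal stretches of a word, chosen so that the removed part can be put back at any of $n+1$ places.

**Theorem 5.5.** *Under the assumptions of this section, if (C4) fails, then minimal counterexamples have size $2^{n^{O(1)}}$. Hence containment of $\mathrm{CRPQ}(\mathcal L)$ in $\mathrm{CRPQ}^+(\mathcal R)$ is in coNExpTime.*

*Proof.* Let $w\in L$ be a word chosen in a minimal counterexample. A **window** is a sequence of $(n+1)B$ consecutive pieces of $w$. Its **signature** lists these pieces and the states of the run at their boundaries. There are $2^{n^{O(1)}}$ signatures.

Write a window as $W=Y_0\cdots Y_n$, with $B$ pieces in each $Y_i$. For each of the $r=(n+1)|\mathcal S|$ pairs $(i,S)$, select an $S$-hinge $y_{i,S}$ inside $Y_i$. By Lemma 5.2 this is possible, and we let the selection depend only on the signature. Put
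$$M=\prod_{(i,S)}M_S,\qquad N=(m^{4r})^{rm}=2^{n^{O(1)}} .$$

Suppose that $w$ has $N+1$ disjoint windows with the same signature, numbered $0,\dots,N$ from left to right. For $a<b$, let $f^{ab}_{i,S}$ be the factor of $w$ that begins with $y_{i,S}$ in window $a$ and ends with $y_{i,S}$ in window $b$. Since the hinges are idempotent,
$$f^{ab}_{i,S}\,f^{bc}_{i,S}\equiv_S f^{ac}_{i,S}\qquad\text{for }a<b<c .$$
The tuples $(f^{a,a+1}_{i,S})_{(i,S)}$ thus define a sequence of $N$ elements of $M$ whose block products are represented by the tuples $(f^{ab}_{i,S})_{(i,S)}$. Theorem 5.1 with $k=1$ yields one pair $a<b$ such that $f^{ab}_{i,S}$ is idempotent in $M_S$ for all $(i,S)$ at once.

The signatures agree, so both occurrences of $y_{i,S}$ are read as loops at the same state. Lemma 5.3(b) gives
$$y_{i,S}\preceq_S f^{ab}_{i,S}\qquad\text{for all }(i,S).\tag{1}$$

Write $w=\alpha W\delta W\gamma$, displaying windows $a$ and $b$. They start in the same state, so the shorter word $\alpha W\gamma$ belongs to $L$. For each $i$, we recover $w$ from it by replacing $Y_i$ with
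$$Y_i'=Y_i\cdots Y_n\,\delta\,Y_0\cdots Y_i .$$
For every $S$, this same word $Y_i'$ is the result of replacing $y_{i,S}$ inside $Y_i$ by $f^{ab}_{i,S}$. So (1) gives $Y_i\preceq_S Y_i'$ for all $S$, contradicting Lemma 4.1.

Consequently, among disjoint windows each signature occurs at most $N$ times. Thus $w$ has exponentially many pieces, each of at most exponential length. To decide non-containment, guess a canonical model of this size and try all mappings of the variables of $Q_2$. This takes exponential time. ∎

## 6 Hardness Beyond Sparse Languages

All three remaining lower bounds start from one problem on words. A **system** consists of a finite alphabet $\Gamma$, a number $d\ge2$ in unary, sets $I,F,\Omega\subseteq\Gamma$, and relations $H,V,C_0,\dots,C_{d-1}\subseteq\Gamma^2$. Letters in $\Omega$ are called **walls**. Let $w=w_1w_2\cdots$ be a nonempty finite word.

- It is **proper** if it starts in $I$, ends in $F$, and all pairs $(w_i,w_{i+1})$ are in $H$.
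- It is **legal** if it is proper and all pairs $(w_i,w_{i+d})$ are in $V$.
- A **clash** is a pair of positions $i<i'\le|w|-d+1$, with at most one wall strictly between them, such that $(w_{i+j},w_{i'+j})\in C_j$ for all $0\le j<d$.

A **solution** is a legal word without a clash.

**Lemma 6.1.** *The existence of a solution is ExpSpace-hard. It is NExpTime-hard for systems without walls, and PSpace-hard if moreover all $C_j$ are empty.*

*Proof.* We use tiling problems with horizontal and vertical constraints, a prescribed first and last tile, and a number $k\geq2$ in unary. They are PSpace-hard for corridors of width $k$, NExpTime-hard for the $2^k\times2^k$ square, and ExpSpace-hard for corridors of width $2^k$ (Chlebus 1986; van Emde Boas 1997). We list the cells row by row.

For width $k$, take $d=k$ and let a letter be a tile with its column number. Then $H$ and $V$ express the constraints directly.

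For the square take $d=2k$, and for the wide corridor take $d=k$. Cell number $c\ge0$ is written as a block of $d$ letters. Letter $j$ of the block, for $0\le j<d$, records

- the index $j$, the tile, and a flag for $c=0$;
- the $j$-th bits of $c$ and of $c+2^k$, least significant first;
- the carries into position $j$ when $1$ and when $2^k$ is added to $c$.

The alphabet and $H$ ensure that the indices cycle, that each block is consistent, and that a flagged block has address $0$. The relation $V$ ensures that the next block is unflagged and has the next address modulo $2^d$. Letter $k-1$ shows whether the cell ends a row, so $V$ can also impose the horizontal tiling constraints.

An *overflow letter* is a letter with index $d-1$ whose bit and carry show that $c\equiv-1\pmod{2^d}$. The set $I$ consists of the flagged letters with index $0$ and the first tile. The set $F$ consists of the overflow letters with the last tile. For the corridor, the walls are the overflow letters. For the square there are no walls, and $H$ allows no letter after an overflow letter.

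Finally, $C_j$ contains a pair of letters if both have index $j$, their tiles violate the vertical constraints, and the bit of $c+2^k$ in the first equals the address bit in the second. A clash then consists of cells $c<c'$ with incompatible tiles and $c'\equiv c+2^k\pmod{2^d}$. For the square, $c'<2^d$ forces $c'=c+2^k$. For the corridor, the condition on walls does so. Hence the clashes are exactly the vertical errors. ∎

**Encoding.** Take witnesses $K,u,v$ for (C2), together with $R$ for (C3), or with $R$ and $z$ for (C4). We reduce from the corresponding problem of Lemma 6.1. In the first two cases there are no walls, and we put $z=u$. In the third, $z\ne\varepsilon$ because $\varepsilon\in R$. The words
$$X=(uv)^{|z|},\qquad Y=(vu)^{|z|},\qquad Z=z^{|uv|}$$
have a common length $\ell$, and $X\neq Y$. For $\Gamma=\{a_1,\dots,a_g\}$ define a morphism $\psi$ by
$$\mu=X^{g+4}Y,\qquad \psi(a_i)=\mu\,X^{i-1}YX^{g-i}Z_i,$$
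where $Z_i=Z$ if $a_i$ is a wall and $Z_i=X$ otherwise. The **codewords** $\psi(a_i)$ are distinct and of equal length, and $\psi(\Gamma^*)\subseteq K$. In the cases (C3) and (C4),
$$\psi(w)\in R\iff w\text{ contains no wall}.\tag{2}$$

**Lemma 6.2.** *In a product of codewords, $\mu$ occurs only at the starts of the codewords.*

*Proof.* Call a position a *break* if its label differs from the label $\ell$ positions earlier. Let $e$ be the first position at which $X$ and $Y$ differ. Every occurrence of $\mu$ has a break at its position $(g+4)\ell+e$, and none at the preceding $(g+3)\ell$ positions.

Call this break *principal* if the occurrence starts a codeword. All other breaks lie later in a codeword than its principal break, or within the first $\ell$ positions of the next codeword. Codewords have length $(2g+6)\ell$, so each such break lies fewer than $(g+3)\ell$ positions after a principal one. The break supplied by an occurrence of $\mu$ must therefore be principal. ∎

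Let $\triangleright,\triangleleft$ be fresh labels. Let $\Delta$ be the set of words $pc\ne\triangleleft$ such that $p$ is a proper prefix of a codeword, $c\in\Sigma_K\cup\{\triangleleft\}$, and $pc$ is not a prefix of a codeword. Define the polynomial-size sets
$$E_0=\Delta\cup\{\triangleleft\}\cup\{\psi(a):a\notin I\},$$
$$E_1=\psi(\Gamma)\Delta\;\cup\;\{\psi(a)\triangleleft:a\notin F\}\;\cup\;\{\psi(ab):(a,b)\notin H\}.$$
For every $\sigma\in K$ we have:

- **(i)** If $\sigma=\psi(w)$ with $w$ proper, then $\sigma\triangleleft$ has no prefix in $E_0$ and no factor in $E_1$.
- **(ii)** Otherwise, $\sigma\triangleleft$ has a prefix in $E_0\cup\psi(\Gamma^*)E_1$.

Statement (i) follows from Lemma 6.2. For (ii), remove from $\sigma$ its longest prefix in $\psi(\Gamma^*)$. If a nonempty word remains, then this word followed by $\triangleleft$ has a prefix in $\Delta$. If nothing remains, then $\sigma$ is empty or encodes a violation of $I$, $F$ or $H$.

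**Theorem 6.3.** *Containment of $\mathrm{CRPQ}(\mathcal L)$ in $\mathrm{CRPQ}^+(\mathcal R)$ is PSpace-hard under (C2), coNExpTime-hard under (C3), and ExpSpace-hard under (C4).*

*Proof.* Write $\Psi=\sum_{a\in\Gamma}\psi(a)$ and $R_t=\sum_{i=0}^{t}R(\Psi R)^i$. By (2) and Lemma 6.2, $\psi(w)\in R_t$ exactly if $w$ has at most $t$ walls. Put
$$E=\triangleright E_0+E_1+\sum_{(a,b)\notin V}\psi(a)\Psi^{d-1}\psi(b),$$
$$G_j=\sum_{(a,b)\in C_j}\Psi^j\,\psi(a)\,R_{j+1}\,\psi(b)\,\Psi^{d-1-j}.$$
Empty sums are omitted, so $R$ is not used in the case (C2). The queries have no distinguished variables and are
$$Q_1=s\xrightarrow{\triangleright K\triangleleft}s',\qquad Q_2=\bigwedge_{j<d}x\xrightarrow{E+G_j}y .$$
The canonical models are the paths $\triangleright\sigma\triangleleft$ with $\sigma\in K$. The query $Q_2$ embeds exactly if this word has a factor in $E\cup\bigcap_jG_j$. By (i), (ii) and Lemma 6.2, it has no factor in $E$ exactly if $\sigma=\psi(w)$ with $w$ legal.

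For such $w$, a factor in all $G_j$ has the form $\psi(w_i\cdots w_{i'+d-1})$ with $i<i'$. Membership in $G_j$ gives the condition on $C_j$, and membership in $G_0$ gives the condition on walls. So $(i,i')$ is a clash. Conversely, a clash $(i,i')$ has at most $j+1$ walls strictly between $i+j$ and $i'+j$, so it gives a factor in all $G_j$. The counterexamples thus correspond to the solutions. ∎

**Removing unions.** To prove Theorem 3.2 we must do without $+$, although $\mathcal R$ may offer as little as one language. The idea is to read the word into Boolean variables. To certify that a codeword is $\psi(a)$, the query encloses it in an occurrence of $\psi(a)$. When the corresponding variable is false, this occurrence may lie on a bypass instead.

**Theorem 6.4.** *Containment of $\mathrm{CRPQ}(\mathcal L)$ in $\mathrm{CRPQ}(\mathcal R)$ is coNExpTime-hard under (C3). It is ExpSpace-hard under (C4) if the witness $K$ is included in a language of $\mathcal R$.*

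*Proof.* In the first case put $U=R$, so that $\{X,Y\}^*\subseteq U$. In the second take $U\in\mathcal R$ with $K\subseteq U$, so that $\{X,Y,Z\}^*\subseteq U$. In both cases $\psi(\Gamma^*)\subseteq U$ and $\psi(\Gamma)\subseteq\mu U$.

Let $Q$ consist of gate atoms for $t_0,t_1$ and of
$$t_1\xrightarrow{K}s\xrightarrow{\triangleleft}s'\;\wedge\;\bigwedge_{a\in\Gamma}\Bigl(t_0\xrightarrow{\psi(a)}t_1\;\wedge\; t_0\xrightarrow{\psi(a)}s\Bigr).$$
A canonical model is determined by the word $\sigma$ chosen from $K$. The only part reachable from $t_1$ is the path labelled $\sigma\triangleleft$, which we call the *spine*. All our tests have their root $\rho$ at $t_1$.

With new variables $y,y'$ for each use, put
$$\mathrm{Is}_a(x,x',p)\;=\;p\xrightarrow{U}y\xrightarrow{U}x\;\wedge\;y\xrightarrow{\psi(a)}y'\;\wedge\;x'\xrightarrow{U}y' .$$
Let $\mathrm{Read}_k(\bar x,\bar p)$ be the query
$$\rho\xrightarrow{U}x_0\;\wedge\;\bigwedge_{j<k}\Bigl(x_j\xrightarrow{\mu U}x_{j+1}\;\wedge\;\bigwedge_{a\in\Gamma}\mathrm{Is}_a(x_j,x_{j+1},p_{j,a})\;\wedge\;\Bigl[\bigvee_{a\in\Gamma}p_{j,a}\Bigr]\Bigr).$$

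*Claim.* Let $\sigma=\psi(w)$. Every embedding of $\mathrm{Read}_k$ with $\rho$ at $t_1$ maps $x_0,\dots,x_{k-1}$ to the starts of $k$ consecutive codewords on the spine. It maps $p_{j,a}$ to $t_1$ exactly if the codeword at $x_j$ is $\psi(a)$. Moreover, any $k$ consecutive codewords arise in this way.

Indeed, in an embedding the $x_j$ lie on the spine in strictly increasing order. By Lemma 6.2, each $x_j$ with $j<k$ starts a codeword. Suppose that $p_{j,a}$ is mapped to $t_1$. Then the corresponding $y$ and $y'$ lie on the spine, delimit a codeword $\psi(a)$, and satisfy
$$y\le x_j<x_{j+1}\le y'.$$
Hence $x_j=y$, and $x_{j+1}=y'$ if $j+1<k$. For each $j$ there is at least one such $a$, and codewords are distinct. This proves the first two assertions.

For the last assertion, map the $x_j$ to the boundaries of the given codewords. If the $j$-th one is $\psi(a)$, map $(p_{j,a},y,y')$ to $(t_1,x_j,x_{j+1})$. Otherwise map this triple to $(t_0,t_0,s)$. Every $U$-atom is then witnessed by a product of codewords, and every $\mu U$-atom by a codeword. The claim is proved.

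We use the following polynomially many connected tests.

1. A path from $\rho$ labelled $e$ for each $e\in E_0$, and a path from $\rho$ labelled $Ue$ for each $e\in E_1$.
2. The query $\mathrm{Read}_{d+1}(\bar x,\bar p)\wedge\bigl[\bigvee_{(a,b)\notin V}(p_{0,a}\wedge p_{d,b})\bigr]$.
3. For each $L\in\{R\}\cup\{R\,\psi(c)\,R:c\in\Gamma\}$, the query
$$\mathrm{Read}_d(\bar x,\bar p)\wedge\mathrm{Read}_d(\bar x',\bar p')\wedge x_1\xrightarrow{L}x_0'\wedge\Bigl[\bigwedge_{j<d}\bigvee_{(a,b)\in C_j}(p_{j,a}\wedge p'_{j,b})\Bigr].$$

By (i) and (ii), all tests of the first kind fail exactly if $\sigma=\psi(w)$ with $w$ proper. Assume this. By the claim, the second test fails exactly if $w$ is legal. By the claim, (2) and $d\ge2$, all tests of the third kind fail exactly if $w$ has no clash.

So all tests fail exactly if $\sigma$ encodes a solution. Apply Lemma 4.4 to the disjunction of the tests, with a second, fresh set of truth variables and gate labels. The resulting containment holds exactly if the system has no solution. ∎

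This completes the proofs of Theorems 3.1 and 3.2.

**Remark 6.5.** Bounded state complexity cannot be dropped at level 3, unless coNExpTime = ExpSpace. Let $A=\{a,b\}$, and let $\mathcal D$ consist of the finite unions of languages $w_0A^*w_1\cdots A^*w_k$ with $k\ge0$ and $w_i\in A^*$. This class is quotient-closed. The pair $(\mathcal D,\mathcal D)$ has level 3: if $u^*\subseteq R$, then in a high power of $u$ some $A^*$ covers a whole copy of $u$, and any $z\in A^*$ can be inserted next to that copy.

Nevertheless, containment in $\mathrm{CRPQ}(\mathcal D)$ is ExpSpace-hard. Take a wide-corridor system from Lemma 6.1, and use the construction of Theorem 6.4 with $K=U=A^*$, $u=z=a$, $v=b$ and
$$R=\psi\bigl((\Gamma\setminus\Omega)^*\bigr)\cup A^*JA^* .$$
Here $J$ is the finite set of encodings of words of length $2$ that violate $H$ and words of length $d+1$ that violate $V$. The language $R$ has an NFA of polynomial size. It belongs to $\mathcal D$, because the counter allows only finitely many wall-free words that satisfy $H$ and $V$. Property (2) holds for all factors of legal words, and the reduction needs it only for these.

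## 7 Related Work

The closest work is that of Figueira et al. (2020). Corollary 3.3 contains their results on $\mathcal F\subseteq\mathcal F$ and $\mathcal F\subseteq\mathrm{CRPQ}$ for the six simple fragments, apart from their refinements to fixed alphabets. Several of our arguments develop theirs. Lemma 4.2 and Theorem 4.3 adapt the pumping and repeated squaring that they use for the W-fragment of Deutsch and Tannen (2001). Theorem 5.4 follows the plan of their PSpace algorithm for $\mathrm{CRPQ}(A,a^*)$, with pieces in place of label changes. They also use nodes with self-loops to absorb unused patterns, and reachability constraints to tie variables to one position. These ideas underlie Lemma 4.4 and Theorem 6.4. The parallel atoms in Theorem 6.3 come from Calvanese et al. (2000). Evaluating Boolean formulas by conjunctive queries is folklore.

Later work has treated other individual fragments. Figueira and Romero (2023) consider containment for finite languages under several semantics. Figueira, Krishna, Mishra and Padmanabha (2024) study boundedness with stars over single words, and Figueira, Morvan and Romero (2025) study minimization, including the case of simple expressions. We know of no published classification of containment over general classes of languages, nor of a published restriction on atom languages that makes containment coNExpTime-complete under the standard semantics.

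Figueira (2020) classifies containment of unions of two-way CRPQs by the *shape* of the queries, and obtains a PSpace/ExpSpace dichotomy governed by bridgewidth. Our results are a counterpart for the languages. Classifications by language are known for evaluating path queries under simple-path and trail semantics (Bagan et al. 2020; Martens et al. 2020).

A gap similar to that between levels 3 and 4 occurs in the description logic $\mathcal S$. Query entailment there is coNExpTime-complete with one transitive role in the query and 2ExpTime-complete with two (Eiter et al. 2009; Ibáñez-García et al. 2025). Finally, the inequality $y\preceq yxy$ in Lemma 5.3 is a restricted form of the one that characterizes languages of dot-depth one half (Pin and Weil 1997).

## 8 Conclusions and Further Work

For quotient-closed classes of bounded state complexity, four conditions on words determine the complexity of containment within a fragment. In particular, a broad range of fragments with disjunction under Kleene stars has singly exponential counterexamples. The following questions remain.

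- Without union on the right, Theorem 3.2 leaves out level 2 and some pairs at level 4. The picture does change there: containment of arbitrary CRPQs in conjunctive queries has level 2, but is $\Pi_2^p$-complete (Figueira et al. 2020). The two cases left open in that paper, $\mathrm{CRPQ}(a,A^*)$ in $\mathrm{CRPQ}(A)$ and in $\mathrm{CRPQ}(a,a^*)$, also have level 2. We do not settle them.
- Is there a classification for finite classes that are not quotient-closed? Our upper bounds apply to their quotient closures, but we have no matching lower bounds in general.
- What are the corresponding conditions for two-way queries? A path can then turn around inside a segment, so Lemma 4.1 needs a finer preorder.
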